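# COLOURED GAUSSIAN GRAPHICAL MODELS AT THE TREEWIDTH BOUND: A MATCHING CRITERION FOR ESTIMABILITY AND HARDNESS OF THE LIKELIHOOD THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forbes and Lauritzen conjectured that a parameter count decides whether the score matching estimator of a coloured Gaussian graphical model exists from $n$ observations. A recent paper refutes this on four vertices and asks for a matroid criterion in its place. We give one for all coloured graphs of treewidth at most $n$: existence is a bipartite matching condition. We then show that the criterion reaches a limit in two directions. For every fixed $n$, the same question at treewidth at most $n+1$ is polynomial-time equivalent to symbolic determinant identity testing. For the maximum likelihood estimator, the criterion remains valid at treewidth at most $n$ if no two vertices share a colour. With unrestricted colours, however, deciding whether that estimator fails with positive probability is $\exists\mathbb R$-complete, hence NP-hard, already for *coloured paths and one observation*. The failure probability of a coloured path can be positive and doubly exponentially small in its length. We also show that the least treewidth of a counterexample to the hereditary form of the conjecture is $\max(n,2)$.

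## 1. Introduction

**Two estimators and their certificates.** Let $L\subseteq \mathrm{Sym}_p(\mathbb R)$ be a linear space containing the identity, and consider the centred Gaussian distributions with concentration matrix in $L$. Collect $n$ observations as the columns of $X\in\mathbb R^{p\times n}$. A *certificate* at $X$ is a nonzero $K\in L$ with $KX=0$.

The score matching estimator (SME) exists at $X$ exactly when there is no certificate [10]. The maximum likelihood estimator (MLE) exists exactly when there is no positive semidefinite (PSD) certificate [13, §§2–3]. Write $\mathrm{smt}$ and $\mathrm{mlt}$ for the least $n$ at which the respective estimator exists for almost every $X$. Thus $\mathrm{mlt}\le\mathrm{smt}$. The model is *$n$-estimable* if $\mathrm{smt}\le n$, or equivalently if some $X\in\mathbb R^{p\times n}$ has no certificate.

**Coloured graphs.** A coloured graph is a simple graph $G=(V,E)$ with a partition of $V$ and a partition of $E$ into colour classes [12]. Its model $L$ consists of the symmetric matrices that vanish at non-edges and are constant on each class, vertices standing for diagonal entries. Forbes and Lauritzen [10] showed that $n$-estimability, for $n\le p$, requires

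$$\dim L\le\beta(p,n)=np-\tbinom n2,\tag{1}$$

and conjectured the converse for coloured graphs. Following [15], a coloured graph is *hereditarily admissible at $n$* if each $S\subseteq V$ with $|S|>n$ wholly contains at most $\beta(|S|,n)$ classes. The *hereditary conjecture* says that this implies $n$-estimability.

**What is known.** For uncoloured graphs, Gross and Sullivant [11] identified $n$-estimability with independence in the $(n-1)$-dimensional rigidity matroid and refuted both conjectures. The paper [15] gives coloured counterexamples at $n=1$ on four vertices. It asks for a matroid criterion in the coloured case. It also asks whether hereditarily admissible counterexamples at $n=1$ always come from the automorphism group of the colouring, and whether hereditarily admissible counterexamples on five vertices are, as on four, all complete graphs.

Buhl [8] proved $\mathrm{mlt}\le\mathrm{tw}(G)+1$, where $\mathrm{tw}$ is treewidth. Blekherman and Sinn [6] computed both thresholds for uncoloured complete bipartite graphs and found that they can differ. The complexity of computing $\mathrm{mlt}$ is recorded as open in [5], for uncoloured graphs. The survey [4] asks for methods in the coloured case, and Homs, Kuznetsova and Stolz [13] develop symbolic and sampling methods for it. We know of no earlier NP-hardness result for $\mathrm{mlt}$ in either setting.

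**Results.** Of the five counterexamples for which [15] constructs certificates, four have treewidth exactly $n$, and their generic certificates combine rank-one matrices supported on $n+1$ vertices. We determine how far that pattern extends.

- Theorem 3.1: for every coloured graph of treewidth at most $n$, $n$-estimability is equivalent to a Hall-type condition refining (1). For fixed $n$ it is decidable in deterministic polynomial time.
- Theorem 4.1: the hereditary conjecture holds for coloured forests, and the least treewidth of a counterexample at $n$ is $\max(n,2)$. A five-vertex example answers the last two questions above in the negative.
- Theorem 5.1: at treewidth at most $n$, if the vertex classes are singletons, the same condition decides whether $\mathrm{mlt}\le n$. In particular it characterises the uncoloured graphs attaining Buhl's bound.
- Theorems 6.1 and 6.2, our main lower bounds: deciding whether a coloured path has $\mathrm{mlt}=2$ rather than $1$ is $\exists\mathbb R$-complete. Moreover, some coloured path on $23m+38$ vertices has an MLE that fails, for one standard Gaussian observation, with probability strictly between $0$ and $2^{-2^m}$.
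- Theorem 7.1: for every fixed $n$, deciding $n$-estimability at treewidth at most $n+1$ is equivalent to symbolic determinant identity testing.

Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over $\mathbb R$. The census in [15] decides estimability by testing a few random samples. Theorem 6.2 shows that this method cannot be relied on for the MLE, even on paths.

**Organisation.** Section 2 describes all certificates on an $n$-tree. Sections 3–5 prove the criterion and its consequences, and Sections 6 and 7 prove the lower bounds. Section 8 lists the results we import, and Section 9 the questions that remain.

## 2. Preliminaries

**Positions.** A *position* is a vertex or an unordered pair of distinct vertices. It indexes an entry of a symmetric matrix, and colour classes are sets of positions. Let $E_e$ be the symmetric 0/1 matrix of the position $e$, and let

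$$\phi:\mathrm{Sym}_p(\mathbb R)\to\mathrm{Sym}_p(\mathbb R)/L$$

be the quotient map. For a set $P$ of positions, let $c(P)$ count the classes contained in $P$. The matrices of $L$ supported on $P$ form a space of dimension $c(P)$, so

$$\dim\operatorname{span}\{\phi(E_e):e\in P\}=|P|-c(P).\tag{2}$$

A sample is in *general position* if every set of at most $n$ of its rows is linearly independent. Almost every sample has this property. The following fact is known [8, 11].

**Lemma 2.1.** *A coloured graph of treewidth less than $n$ is $n$-estimable.*

*Proof.* Suppose $K$ is a certificate at a sample in general position. The subgraph induced on the vertices with nonzero rows has a vertex of degree less than $n$. Its row in $K$ is a nontrivial dependency among at most $n$ rows of $X$, a contradiction. ☐

**Certificates on an $n$-tree.** Let $p>n$. A graph $H$ is an *$n$-tree* if its vertices can be numbered $1,\dots,p$ so that $\{1,\dots,n\}$ is a clique and the earlier neighbours of each $i\in J=\{n+1,\dots,p\}$ form a clique of size $n$. The *bag* $C_i$ consists of $i$ and these neighbours. Every $(n+1)$-clique of $H$ is a bag. A graph on $p>n$ vertices has treewidth at most $n$ exactly when it is a spanning subgraph of an $n$-tree. For fixed $n$, such an $n$-tree can be found in polynomial time [7].

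Let $\mathcal A_i$ be the affine space of vectors supported on $C_i$ whose $i$th coordinate is $1$, and put $\mathcal A=\prod_{i\in J}\mathcal A_i$. For $X$ in general position there is a unique $v(X)=(v_i)\in\mathcal A$ with $v_i^{\mathsf T}X=0$ for all $i$. The next lemma uses the familiar elimination argument for chordal patterns; compare [1].

**Lemma 2.2.** *Let $H$ be an $n$-tree.*

1. *A measurable set in $\mathcal A$ is null if and only if its preimage under $X\mapsto v(X)$ is null.*
2. *For $X$ in general position, the symmetric matrices supported on the vertices and edges of $H$ with $KX=0$ are exactly the sums $K=\sum_{i\in J}\lambda_iv_iv_i^{\mathsf T}$.*
3. *The rank of such a sum is the number of nonzero $\lambda_i$. It is PSD if and only if all $\lambda_i\ge0$.*

*Proof.* Let $X_0$ consist of the first $n$ rows of $X$. Given any $(X_0,v)$, the equations $v_i^{\mathsf T}X=0$ determine the other rows successively, as polynomials in $(X_0,v)$. Hence $X\mapsto(X_0,v(X))$ is a diffeomorphism from the samples in general position onto a nonempty Zariski open subset of $\mathbb R^{n\times n}\times\mathcal A$. This proves (1).

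For (2), row $p$ of $K$ is supported on $C_p$ and annihilates $X$, so it equals $\lambda_pv_p^{\mathsf T}$ for some $\lambda_p$. Subtracting $\lambda_pv_pv_p^{\mathsf T}$ clears row and column $p$. The support stays inside $H$ because $C_p$ is a clique. Repeat with $p-1,\dots,n+1$. The remainder is an $n\times n$ matrix annihilating the invertible matrix $X_0$, so it is zero. The converse is immediate.

Finally, the last nonzero coordinate of $v_i$ is the $i$th, so the $v_i$ are linearly independent. Thus $K$ is congruent to $\operatorname{diag}(\lambda)\oplus0$, which gives (3). ☐

Suppose $G\subseteq H$, and put $f_i=\phi(v_iv_i^{\mathsf T})$. At a sample in general position we obtain

$$\begin{aligned}\text{a certificate exists}&\iff (f_i)_{i\in J}\text{ is linearly dependent},\\ \text{a PSD certificate exists}&\iff 0\in\operatorname{conv}\{f_i:i\in J\}.\end{aligned}\tag{3}$$

**Cones.** The *cone* over a coloured graph has one new vertex joined to all the others, each new position forming its own class. Coning raises the treewidth by at most one. The following is a coloured version of a standard device of rigidity theory [19].

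**Lemma 2.3.** *A standard Gaussian sample of size $n+1$ for the cone has a certificate with the same probability as one of size $n$ for the original graph. The same holds for PSD certificates.*

*Proof.* Multiply the sample on the right by an orthogonal matrix depending only on the row of the new vertex. This preserves its certificates and, almost surely, brings it to the form

$$\begin{pmatrix}X&y\\0&\rho\end{pmatrix},\qquad\rho>0,$$

with $X$ standard Gaussian. A symmetric matrix with upper left block $K$ annihilates this sample exactly when $KX=0$ and the matrix equals $R^{\mathsf T}KR$, where $R=(I_p,\,-y/\rho)$. That matrix is nonzero, PSD, or in the model of the cone exactly when $K$ is respectively nonzero, PSD, or in $L$. ☐

## 3. A matching criterion at treewidth $n$

Let $P_i$ be the set of all positions inside $C_i$, including non-edges of $G$. For $I\subseteq J$ put $P_I=\bigcup_{i\in I}P_i$, and call $I$ *overfull* if

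$$c(P_I)>|P_I|-|I|.$$

Since $|P_J|-|J|=\beta(p,n)$, the bound (1) says precisely that $J$ is not overfull.

**Theorem 3.1.** *Let the underlying graph of a coloured graph be a spanning subgraph of an $n$-tree $H$. The following are equivalent.*

1. *The model is $n$-estimable.*
2. *No subset of $J$ is overfull.*
3. *There are distinct positions $e_i\in P_i$, for $i\in J$, such that $\{e_i:i\in J\}$ contains no colour class.*

*If these conditions fail, then at almost every sample the least rank of a certificate is the least size of an overfull set. Given $H$, the conditions can be tested in deterministic polynomial time.*

We use Rado's theorem [17]: subsets $Y_i$ $(i\in I)$ of a finite-dimensional vector space have linearly independent representatives if and only if $\dim\operatorname{span}\bigcup_{i\in I'}Y_i\ge|I'|$ for every $I'\subseteq I$. Applying it to generically chosen vectors is an idea of Lovász [16].

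*Proof.* Put $Y_i=\{\phi(vv^{\mathsf T}):v\in\mathcal A_i\}$. A quadratic form on $\mathbb R^{C_i}$ that vanishes on $\mathcal A_i$ is zero, by homogeneity. So the matrices $vv^{\mathsf T}$ span all symmetric matrices supported on $C_i$, and $Y_i$ has the same span as $Y_i'=\{\phi(E_e):e\in P_i\}$.

By (2) and Rado's theorem, $(f_i)_{i\in I}$ is independent for some $v\in\mathcal A$ exactly when $I$ has no overfull subset. Independence is a Zariski open condition. Hence almost every $v$ has the following property:

$$\text{for all }I\subseteq J,\quad (f_i)_{i\in I}\text{ is dependent}\iff I\text{ contains an overfull set}.\tag{4}$$

Together with Lemma 2.2 and the first equivalence in (3), this proves that conditions 1 and 2 are equivalent, and gives the statement on ranks.

By (2), vectors $\phi(E_{e_i})$ are independent exactly when the $e_i$ are distinct and include no whole class. Rado's theorem for the sets $Y'_i$ therefore shows that conditions 2 and 3 are equivalent.

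Condition 3 is a bipartite matching problem. Match every bag to one of its positions and every class to one of its positions, using no position twice. The position assigned to a class witnesses that the bags have not exhausted it. ☐

**Remark 3.2.** In [15, Theorem 3.1 and Propositions 5.1, 5.2] a single bag is overfull, which accounts for the rank-one certificates there. For the double banana at $n=4$, choose $H$ to contain both copies of $K_5$. These two bags cover $27$ positions and $26$ classes, so together they are overfull, which accounts for rank two.

## 4. The hereditary conjecture holds on forests

**Theorem 4.1.** *The least treewidth of a coloured graph that is hereditarily admissible at $n$ but not $n$-estimable is $\max(n,2)$. In particular, coloured forests satisfy the hereditary conjecture for every $n$.*

*Proof.* Lemma 2.1 excludes treewidth below $n$. Now let $n=1$, and let $G$ be a hereditarily admissible forest on at least two vertices, contained in a tree $H$. The bags are the edges of $H$. If a nonempty set $I$ of them covers the vertex set $S$, then

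$$c(P_I)\le\beta(|S|,1)=|S|=|P_I|-|I|.$$

So the model is $1$-estimable by Theorem 3.1. It remains to give examples.

For $n=1$, take the cycle $1\,2\,3\,4$ and an isolated vertex $5$. Put all five vertices in one class and each edge in its own class. There are five classes, and a proper subset $S$ contains at most $|S|$ of them, so the graph is hereditarily admissible. Given a sample $x$, choose nonzero $\xi,\eta\perp x$ supported on $\{1,3\}$ and $\{2,4\}$ respectively. Then $\xi\eta^{\mathsf T}+\eta\xi^{\mathsf T}$ is a certificate.

For $n\ge2$, take two disjoint copies of $K_{n+1}$. Let one class consist of a vertex from each copy, and let all other classes be singletons. The two cliques form an overfull pair of bags, so the model is not $n$-estimable.

To check admissibility, let $S$ meet the copies in $s_1\ge s_2$ vertices, with $|S|>n$. Then $\beta(|S|,n)=\sum_{j=1}^{|S|}\min(j,n)$. The set $S$ contains at most $\sum_{j\le s_1}j+\sum_{j\le s_2}j$ classes, and one fewer if $s_1=n+1$. With this saving, the first sum is at most $\sum_{j\le s_1}\min(j,n)$. The second is at most $\sum_{j\le s_2}\min(s_1+j,n)$. This last bound holds termwise if $s_2\le n$, and otherwise it reads $\binom{n+2}2\le n(n+1)$, which is true for $n\ge2$. ☐

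**Remark 4.2.** The first example is a coloured four-cycle studied in [13], with one vertex added. It is not a complete graph, and its only colour-preserving automorphism is the identity. This answers Questions (2) and (3) of [15] negatively.

## 5. Without vertex symmetries the two estimators agree

**Theorem 5.1.** *Let a coloured graph have treewidth at most $n$ and singleton vertex classes, with arbitrary edge classes. Then $\mathrm{mlt}\le n$ if and only if the model is $n$-estimable.*

We use Bárány's colourful Carathéodory theorem [2]: given more than $d$ finite subsets of $\mathbb R^d$, each with $0$ in its convex hull, one can choose a point from each so that $0$ is in the convex hull of the chosen points.

*Proof.* One direction is $\mathrm{mlt}\le\mathrm{smt}$. Suppose the model is not $n$-estimable. Then $p>n$, and Theorem 3.1 gives an overfull set $I$. By (2), all possible values of the $f_i$ with $i\in I$ lie in one space of dimension less than $|I|$.

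Fix any $v\in\mathcal A$. For $i\in I$, consider the $2^n$ vectors $w\in\mathcal A_i$ obtained from $v_i$ by changing signs of coordinates in $C_i\setminus\{i\}$. The average of the matrices $ww^{\mathsf T}$ is diagonal, so it lies in $L$. Hence $0$ is in the convex hull of the points $\phi(ww^{\mathsf T})$.

By Bárány's theorem, some choice of signs, made separately for each $i\in I$, moves $v$ into

$$\mathcal B=\{v\in\mathcal A:0\in\operatorname{conv}\{f_i:i\in J\}\}.$$

So finitely many isometric copies of the closed set $\mathcal B$ cover $\mathcal A$, and $\mathcal B$ is not null. Lemma 2.2(1) and (3) give $\mathrm{mlt}>n$. ☐

**Remark 5.2.** For the uncoloured $K_{n,k}$, complete the side of size $n$ to a clique. Every nonempty $I$ then has $|P_I|-c(P_I)=\binom n2$. So each threshold equals $n+1$ exactly when $k>\binom n2$, as found in [6]. The treewidth hypothesis cannot in general be weakened by one: $K_{5,5}$ has treewidth $5$, $\mathrm{mlt}=4$ and $\mathrm{smt}=5$ [6].

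## 6. The likelihood threshold of a coloured path

A coloured path has $\mathrm{mlt}\in\{1,2\}$ by Lemma 2.1, and its score matching threshold is computed by Theorem 3.1.

**Theorem 6.1.** *Deciding whether a coloured path has $\mathrm{mlt}=2$ is $\exists\mathbb R$-complete. For every fixed $n\ge1$, so is deciding whether a coloured graph of treewidth at most $n$ has $\mathrm{mlt}>n$.*

**Theorem 6.2.** *For every $m\ge1$ there is a coloured path on $23m+38$ vertices whose MLE, from one observation of $N(0,I)$, fails to exist with probability strictly between $0$ and $2^{-2^m}$.*

A reduction must produce PSD certificates on a set of samples of positive measure, so its constraints have to survive perturbation of the sample. We achieve this by representing each real number by an interval. The lower end of the interval is a vertex colour, and the upper end is an edge colour.

**A normal form.** A *system* is a finite list of constraints on positive real variables, each of the form

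$$s<\sum_{j=1}^{\ell}\frac{t_j^2}{u_j}\qquad\text{or}\qquad s>\sum_{j=1}^{\ell}\frac{t_j^2}{u_j},\qquad \ell\in\{1,2\}.\tag{5}$$

The variables in a constraint need not be distinct.

**Lemma 6.3.** *Solvability of systems is $\exists\mathbb R$-hard.*

*Proof.* Solvability of a conjunction of strict polynomial inequalities with integer coefficients is $\exists\mathbb R$-complete [18]. Evaluate the polynomials by a circuit with operations $+,-,\times$ and constant $1$. Represent every value as a difference of two positive values, starting from the inputs and $1=(1+1)-1$. For products use

$$(a-a')(b-b')=(ab+a'b')-(ab'+a'b),$$

and use the evident rules for sums and differences. This gives a circuit of polynomial size with positive inputs, constant $1$ and only the operations $+,\times$. The inequalities become comparisons $g<h$ between its gates.

For each gate $g=a\circ b$ introduce positive variables $\underline g,\overline g$, subject to

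$$\underline g<\underline a\circ\underline b,\qquad \overline g>\overline a\circ\overline b.$$

For an input or the constant, put $\underline a=\overline a=a$. Replace each comparison $g<h$ by $\overline g<\underline h$. By monotonicity, a solution of the new constraints satisfies the old comparisons. Conversely, a solution of the old comparisons extends by taking all the gaps small.

Now replace the constant $1$ by a variable $o$ and each product $ab$ by $ab/o$. The constraints become invariant under common scaling, so solvability is unchanged. The constraint $g<ab/o$ is equivalent to the pair $g<w^2/o$, $a>w^2/b$ with a new variable $w$. The same holds with all three inequalities reversed. Sums and comparisons take the form (5) on writing $a=a^2/a$. ☐

**Certificates on a path.** Let $x\in\mathbb R^p$ have no zero coordinate. The *ratio* of an oriented edge $a\to b$ is $r=|x_b/x_a|$. The *value* of a position in $K$ is the absolute value of its entry.

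By Lemma 2.2, a PSD matrix on a path that annihilates $x$ is a nonnegative combination of matrices $vv^{\mathsf T}$, one for each edge $ab$. Here $v$ has entries $1/x_a$ and $-1/x_b$ at $a$ and $b$. Reading off the entries gives the following rule.

> **Balance.** An edge $a\to b$ of value $y$ and ratio $r$ contributes $ry$ to $a$ and $y/r$ to $b$. The value of each vertex is the sum of the contributions it receives.

Conversely, if $x>0$, balanced nonnegative values define a PSD matrix annihilating $x$, with the edge values entered negatively. The ratios along a path can be prescribed independently.

**The construction.** Given a system, we first build a disjoint union of short paths. Vertex colours are written in brackets and edge colours above arrows. Each vertex $[*]$ has a class of its own. So does each unlabelled edge, which we call a *slack edge*. The name of a colour also denotes its value.

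*Comparisons.* For an edge colour $y$ and a vertex colour $z$, to *impose $y\preceq z$* is to add the path

$$[*]\;-\;[z]\xrightarrow{\ y\ }[z]\;-\;[*].$$

*Variables.* For each variable $t$, introduce vertex colours $t^-,t^\circ$ and an edge colour $t^+$. Add the edge

$$[t^-]\xrightarrow{\ t^+\ }[t^\circ]$$

and impose $t^+\preceq t^\circ$.

*Constraints $s<\sum_j t_j^2/u_j$.* With new colours $z,y_j,w_j$, add one centre $[z]$ carrying the $\ell$ arms

$$[z]\xrightarrow{\ y_j\ }[w_j].$$

Impose $s^+\preceq z$, and for each $j$ impose $y_j\preceq t_j^-$ and $u_j^+\preceq w_j$.

*Constraints $s>\sum_j t_j^2/u_j$.* Introduce a new *auxiliary* variable $q$, with its own edge and comparison as above. Add one centre $[q^-]$ carrying the $\ell$ arms

$$[q^-]\xrightarrow{\ t_j^+\ }[u_j^-]\;-\;[*],$$

and impose $q^+\preceq s^-$.

*Links.* Arrange all variables, including the auxiliary ones, in any cyclic order. Whenever $t$ follows $s$, add

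$$[*]\;-\;[t^-]\xrightarrow{\ s^+\ }[*].$$

*Gluing.* Since $\ell\le2$, every component so far is a path. Join the components end to end by edges of a single new colour $g$. Prefix the result with $[h]\xrightarrow{g}[h]\xrightarrow{g}\cdots$, where $h$ is a new vertex colour.

The outcome is one coloured path, of size linear in the size of the system.

**Lemma 6.4.** *The following hold for this path.*

1. *Outside a null set of samples $x$, a PSD certificate at $x$ yields a solution of the system. If a link of ratio $r$ leads from an original variable $s$ to an original variable $t$, this solution has $r<t/s$.*
2. *If the system is solvable, then every sample in some nonempty open set has a PSD certificate.*

*Proof of (1).* We may assume that the $|x_a|$ are nonzero and distinct, and that $x_1(x_1+x_3)\ne x_2^2$ at the first three vertices. Let $K$ be a PSD certificate, with entries $\kappa_g,\kappa_h$ on the gluing colours. The first two rows of $Kx=0$ read

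$$\kappa_hx_1+\kappa_gx_2=0,\qquad \kappa_hx_2+\kappa_g(x_1+x_3)=0.$$

Hence $\kappa_g=\kappa_h=0$, and balance holds within each short path.

A comparison $y\preceq z$ gives $z\ge ry$ and $z\ge y/r$, so $y\le z$. A variable therefore has $t^-=rt^+$ and $t^\circ=t^+/r\ge t^+$. Since $r\ne1$, either its three colours vanish or $0<t^-<t^+$. A link gives $t^-\ge rs^+$. Going round the cyclic order, either all variables vanish or none does.

Suppose all vanish. Then each $y_j\le t_j^-$ is zero, and balance makes the colours $z,w_j$ zero as well. Thus every named vertex colour vanishes. Every edge has an end with a named colour, so balance forces $K=0$, a contradiction.

We may therefore assign to each variable $t$ a number with $t^-<t<t^+$. In a constraint of the first kind, $w_j\ge u_j^+>0$ and the $j$th arm has ratio $y_j/w_j$. Hence

$$s<s^+\le z=\sum_j\frac{y_j^2}{w_j}\le\sum_j\frac{(t_j^-)^2}{u_j^+}<\sum_j\frac{t_j^2}{u_j}.$$

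In a constraint of the second kind, the ratio $r_j$ of the $j$th arm satisfies $u_j^-\ge t_j^+/r_j$. Hence

$$s>s^-\ge q^+>q^-=\sum_jr_jt_j^+\ge\sum_j\frac{(t_j^+)^2}{u_j^-}>\sum_j\frac{t_j^2}{u_j}.$$

Finally, a link has $r\le t^-/s^+<t/s$.

*Proof of (2).* Fix a solution, and write $\Sigma$ for the right-hand side of a constraint. Choose $\theta\in(0,1)$ so that $s<\theta^5\Sigma$ in every constraint of the first kind and $\theta^4s>\Sigma$ in every constraint of the second kind.

Set $g=h=0$. Set $t^+=t$ for the original variables, and $y_j=\theta^2t_j$. Define the other named values as continuous functions of the ratios:

$$t^-=rt^+,\qquad t^\circ=t^+/r,\qquad z=\sum_jr_jy_j,\qquad w_j=y_j/r_j,$$

$$q^-=\sum_jr_jt_j^+,\qquad q^+=q^-/r,\qquad q^\circ=q^+/r.$$

In each formula $r$ is the ratio of the relevant variable edge, and $r_j$ is the ratio of the relevant arm. For all ratios, these formulas give balance at every named vertex that has no slack edge.

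Now choose base ratios. Take $\theta$ on variable edges and $1$ on the labelled edges of comparisons. On the labelled edge of the $j$th arm take $\theta^3t_j/u_j$ for the first kind of constraint and $\theta^{-2}t_j/u_j$ for the second. Then

$$t^-=\theta t,\quad t^\circ=t/\theta,\quad w_j=u_j/\theta,\quad z=\theta^5\Sigma,\quad q^+=\theta^{-3}\Sigma,\quad q^\circ=q^+/\theta.$$

Every imposed comparison holds strictly. On an arm of the second kind, the vertex $[u_j^-]$ receives $\theta^2u_j<u_j^-$ from the labelled edge. Give each link a base ratio so small that $rs^+<t^-$.

At the base ratios, every named vertex with a slack edge thus receives strictly less than its value from the labelled edges. This remains true for all nearby ratios. Give each slack edge the positive value that makes up the difference, and define the value of each $[*]$ by balance. These positions are singleton classes, so the colouring is respected. We obtain a PSD certificate at every positive $x$ whose ratios are near the base ratios. ☐

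*Proof of Theorem 6.1.* Lemmas 6.3 and 6.4 give hardness for paths. Taking $n-1$ successive cones and applying Lemma 2.3 gives hardness for each $n$.

For membership in $\exists\mathbb R$, assume $p>n$ and compute an $n$-tree containing the graph. We claim that $\mathrm{mlt}>n$ if and only if there are an overfull set $I$, a point $v\in\mathcal A$ and numbers $\lambda_i>0$ such that

$$\sum_{i\in I}\lambda_if_i=0,\qquad\operatorname{rank}(f_i)_{i\in I}=|I|-1.\tag{6}$$

Suppose (6) holds. Near $v$ the rank cannot decrease, and it cannot increase because $I$ is overfull. The dependency therefore varies continuously and stays positive. By Lemma 2.2(1) and (3), $\mathrm{mlt}>n$.

Conversely, if $\mathrm{mlt}>n$, then some $v$ satisfying (4) has $0\in\operatorname{conv}\{f_i\}$. Choose a nonzero nonnegative dependency $\lambda$ with minimal support $I$. Every dependency on $I$ is proportional to $\lambda$, since otherwise adding a suitable multiple of it to $\lambda$ would shrink the support. So the rank is $|I|-1$ and all proper subfamilies are independent. By (4), $I$ is overfull.

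A witness $(I,v,\lambda)$ can be checked with polynomially many arithmetic operations and comparisons of real numbers. This places the problem in $\exists\mathbb R$ [9]. ☐

*Proof of Theorem 6.2.* We use repeated squaring, as in Khachiyan's well-known example in semidefinite programming. Consider the solvable system

$$t_0>\frac{t_1^2}{t_1}+\frac{t_1^2}{t_1},\qquad t_{i+1}<\frac{t_i^2}{t_0}\quad(1\le i\le m).$$

Every solution has $t_{m+1}/t_0<2^{-2^m}$. Build its path with $t_{m+1}$ following $t_0$ in the cyclic order.

The failure probability is positive by Lemma 6.4(2). By Lemma 6.4(1), failure almost surely implies $|x_b/x_a|<2^{-2^m}$, where $a\to b$ is the labelled edge of the link from $t_0$ to $t_{m+1}$. That event has probability $\frac2\pi\arctan 2^{-2^m}<2^{-2^m}$.

There are $m+3$ variables, including the auxiliary one, and each uses $9$ vertices with its comparison and link. The first constraint uses $9$ more vertices, each other constraint uses $14$, and gluing uses $2$. The total is $23m+38$. ☐

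## 7. Treewidth $n+1$ is as hard as identity testing

*Symbolic determinant identity testing* (SDIT) asks, for integer $N\times N$ matrices $A_1,\dots,A_k$, whether $\det\sum_jt_jA_j$ is a nonzero polynomial. Random evaluation solves it efficiently. A deterministic polynomial-time algorithm would imply that $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or that the permanent has no arithmetic formulas of polynomial size [14].

**Theorem 7.1.** *For every fixed $n\ge1$, deciding $n$-estimability of coloured graphs of treewidth at most $n+1$ is polynomial-time equivalent to SDIT.*

*Proof.* Let $D(X)$ be the matrix of $K\mapsto KX$ in the basis of class indicators. Its entries are integer linear forms in $X$. It is injective for some real $X$ exactly when

$$\det\begin{pmatrix}t_0I&D(X)\\D(X)^{\mathsf T}&0\end{pmatrix}$$

is a nonzero polynomial. This reduces estimability to SDIT.

For the converse, Lemma 2.3 lets us assume $n=1$. Given $A_1,\dots,A_k$, consider the homogeneous linear equations

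$$y^{(j)}=t_jy\quad(1\le j\le k),\qquad\sum_jA_jy^{(j)}=0\tag{7}$$

in $y,y^{(1)},\dots,y^{(k)}\in\mathbb R^N$. They have a nonzero solution exactly when $\det\sum_jt_jA_j=0$. Introduce auxiliary unknowns for negatives and successive doubles. This rewrites the last group as polynomially many equations $w_1+\dots+w_\ell=0$, with repetitions allowed. The auxiliary unknowns are determined linearly by the original ones.

We build a graph with an edge colour for each unknown. There is one vertex class $Z$, which contains an isolated vertex. All other vertices are singleton classes and are called *free*. Let $x$ have no zero coordinate. In $Kx=0$, the isolated vertex forces the diagonal to vanish on $Z$. The row of a free vertex only determines its own diagonal entry. The row of $b\in Z$ imposes $\sum_{a\sim b}k_{ab}x_a=0$.

For each $j$, take free vertices $a,a'$ and $N$ vertices of $Z$, all new. Join the $i$th of the latter to $a$ in colour $y_i$ and to $a'$ in colour $y^{(j)}_i$. This copy of $K_{2,N}$ imposes $y^{(j)}=t_jy$ with $t_j=-x_a/x_{a'}$.

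For each equation $w_1+\dots+w_\ell=0$, take new free vertices $a_0,\dots,a_\ell$, new vertices $b_0,\dots,b_\ell$ of $Z$, and new edge colours $w_1',\dots,w_\ell'$. For $1\le i\le\ell$, add the path $a_0\,b_i\,a_i\,b_0$ with successive colours $w_i,w_i',w_i'$. The resulting equations are

$$w_ix_{a_0}+w_i'x_{a_i}=0\quad(1\le i\le\ell),\qquad\sum_iw_i'x_{a_i}=0.$$

They determine the $w_i'$ and otherwise say exactly that $\sum_iw_i=0$.

Each component with an edge is a union of internally disjoint paths between two vertices, so the treewidth is at most $2$. Certificates at $x$ correspond to nonzero solutions of (7). As $x$ varies, $(t_1,\dots,t_k)$ ranges over $(\mathbb R\setminus\{0\})^k$. The model is therefore $1$-estimable exactly when the determinant is a nonzero polynomial. ☐

## 8. Verification

Unlike the certificates of [15], the proofs above have not been formalised. None depends on a computer calculation. Beyond the certificate descriptions of the two estimators and standard facts about treewidth and matchings, they use Rado's theorem, Bárány's theorem, and the two facts about $\exists\mathbb R$ quoted from [9] and [18].

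## 9. Open questions

(1) *Uncoloured graphs.* Is computing $\mathrm{mlt}$ NP-hard without colours? Our results do not settle this. By Theorems 3.1 and 5.1, for uncoloured graphs the question whether $\mathrm{mlt}\le n$ is easy once a tree decomposition of width $n$ is supplied.

(2) *Planar graphs.* Planar graphs are $4$-estimable [11]. Is there a matroid criterion for $3$-estimability of coloured planar graphs? The double cones used in Theorem 7.1 are in general not planar.

(3) *Small components.* The reduction in Theorem 7.1 uses arbitrarily large copies of $K_{2,N}$. Is $1$-estimability decidable in deterministic polynomial time when all components have bounded size, for instance for coloured disjoint unions of triangles?
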